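\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal F}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{On the central limit theorem for the pre-averaged Hayashi--Yoshida estimator: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stable central limit theorem of Christensen, Podolskij and Vetter for covariation estimation from noisy, non-synchronous data. The leading error term is a double stochastic integral which depends continuously on the volatility and the noise, uniformly in the sample size. It is therefore enough to treat deterministic volatility and bounded noise, where the error is a sum of $1$-dependent martingale differences. We use neither big and small blocks nor a stable limit theorem for semimartingales, and one calculation gives all terms of the asymptotic variance. The proof needs two moments of the noise instead of eight, and no path regularity of the drift or the volatility.
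\end{abstract}

\section{Introduction}

High frequency prices of different assets are recorded at different times, and each record carries an error. A common description of such data is
\begin{equation}\label{model}
Y_t=X_t+\ep_t,\qquad X_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],
\end{equation}
where $X$ is $d$-dimensional, $\ep$ is an iid noise, and each coordinate $Y^k$ is observed on its own grid. The quantity of interest is the covariation matrix
\[
[X]=\int_0^1\Sigma_s\,ds,\qquad \Sigma_s=\sigma_s\sigma_s^\star,
\]
where $\star$ denotes transposition. Christensen, Kinnebrock and Podolskij \cite{CKP} built an estimator $HY^n$ of $[X]$ from the pre-averaging method of \cite{JLMPV,PV} and the overlap rule of Hayashi and Yoshida \cite{HY}. Christensen, Podolskij and Vetter \cite[Theorem 3.4]{CPV} then proved that $n^{1/4}(HY^n-[X])$ converges stably to a mixed normal limit.

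We know of two routes to results of this kind. The proof in \cite{CPV} separates big blocks by small ones, freezes the volatility on each block and applies the stable limit theorem \cite[Theorem IX.7.28]{JS}. Controlling the freezing error leads to a decomposition into 17 terms. The variance has to be computed for each fixed block size, with separate formulas near the edges of a block. Koike \cite{K1,K2} avoids blocks. Following \cite{HY2}, he approximates the error by a martingale, proves convergence of its random bracket, and checks asymptotic orthogonality to the martingales of the underlying filtration. His theorems are functional and allow random sampling and endogenous noise, which we do not consider. They do not contain the theorem of \cite{CPV}, because they concern a partly synchronized estimator and impose H\"older type conditions on the coefficients.

We prove the theorem of \cite{CPV} in full by removing the randomness of the volatility \emph{before} taking the limit in $n$. A single bilinear inequality (Lemma \ref{cont}) permits this, and it has three consequences:
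\begin{itemize}
\item[(i)] Asymptotic normality is only needed for a sum of $1$-dependent martingale differences, where it follows from a fourth moment bound.
\item[(ii)] Stability comes from the same argument, applied to that sum plus a Wiener integral.
\item[(iii)] No conditional variance has to be analysed. The ordinary variance is an explicit deterministic integral, and dominated convergence gives its diffusion, mixed and noise parts together.
\end{itemize}
Besides basic stochastic calculus, the only limit theorem we quote is McLeish's central limit theorem for martingale differences \cite{M}.

Several ingredients are borrowed. Viewing the cumulated noise as a martingale and applying the product formula is Koike's device \cite[Section 4]{K1}. Lemma \ref{kernel} reproves, in a unified form, facts from \cite[Remark 3.2, Section 6.1.4 and Lemma 7.2]{CPV}; compare also \cite[Lemma 3.1]{K1}. Approximating a random coefficient on a partition that does not depend on $n$ is a classical way to obtain mixed normal limits, see e.g.\ \cite{JP} and \cite[Section 2]{CNP}. So is deducing stability from asymptotic independence, see \cite{AE} and, for multiple Wiener integrals, \cite{PT}. Our contribution is to combine these ideas so that the long parts of the earlier proofs are not needed.

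Section \ref{setup} describes the model and the estimator, and Section \ref{theory} states the theorem. The proof is in Section \ref{proofs}, with the variance calculation in the Appendix (Section \ref{append}).

\section{The set up}\label{setup}

Let $(\Omega,\f,\PP)$ be a probability space with a filtration $(\f^{(0)}_t)_{t\in[0,1]}$. Relative to this filtration, $W$ is a $d'$-dimensional Brownian motion, and $a$ and $\sigma$ are predictable processes with values in $\R^d$ and $\R^{d\times d'}$ such that
\begin{equation}\label{coef}
\int_0^1\big(|a_s|^2+|\sigma_s|^4\big)\,ds<\infty\qquad\text{a.s.}
\end{equation}
Here $|\cdot|$ is the Euclidean norm. The $\R^d$-valued variables $(\ep_t)_{t\in[0,1]}$ are iid, centered and independent of $\f^{(0)}_1$, with covariance matrix $\Psi$. The product space used in \cite{CPV} is a special case.

We observe $Y^k$ at times $0=t^k_0<\dots<t^k_{n_k}=1$ and put $n=\sum_k n_k$. The conditions on these times are those of \cite{CPV}.

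\medskip\noindent\textit{Assumption (T):} For all $1\le k,l\le d$ the following hold.
\begin{itemize}
\item[(T1)] $t^k_i=f_k^{-1}(i/n_k)$ for a deterministic increasing $C^1$ bijection $f_k$ of $[0,1]$.
\item[(T2)] $M^{-1}<f_k'<M$ on $[0,1]$ for a constant $M$.
\item[(T3)] $n_k/n\to m_k\in(0,1]$.
\item[(T4)] The points of $(0,1]$ shared by the $k$th and $l$th grids are $f_{kl}^{-1}(r/n_{kl})$, $1\le r\le n_{kl}$, where $f_{kl}$ is as in (T1), (T2) and $n_{kl}/n\to m_{kl}\in[0,1]$.
\end{itemize}

Take integers $k_n$ with $k_n/\sqrt n\to\theta\in(0,\infty)$, and a Lipschitz function $g:\R\to\R$ which vanishes outside $(0,1)$ and has $\psi=\int_0^1g(x)\,dx\ne0$. The estimator is
\begin{equation}\label{HY}
HY^n_{kl}=\frac1{(\psi k_n)^2}\sum_{i=0}^{n_k-k_n+1}\ \sum_{j=0}^{n_l-k_n+1}\overline Y^k_i\,\overline Y^l_j\,1_{\{J^k_i\cap J^l_j\neq\emptyset\}},
\end{equation}
where
\[
\overline Y^k_i=\sum_{r=1}^{k_n-1}g\Big(\frac r{k_n}\Big)\big(Y^k_{t^k_{i+r}}-Y^k_{t^k_{i+r-1}}\big),\qquad J^k_i=[t^k_i,t^k_{i+k_n}).
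\]
The left-open windows of \cite{CPV} give the same indicators. For the last window we set $t^k_{n_k+1}=1+1/n_k$; any other value $\ge1$ gives the same estimator.

\section{The asymptotic theory}\label{theory}

\textit{Notation.} Define functions on $[0,1]$ by
\[
\lambda_k=m_kf_k',\qquad \lambda_{kl}=m_{kl}f_{kl}',\qquad h_{kl}=\lambda_k/\lambda_l .
\]
Write $g^{(0)}=g$ and $g^{(1)}=g'$. For $p,q\in\{0,1\}$ put
\begin{align*}
\psi_{pq}(s,x)&=\int_0^1\int_{(y-1+s)x}^{1+x(s+y)}g^{(q)}(y)\,g^{(p)}(v)\,dv\,dy,\\
\gamma^{pq}_{kl,k'l'}&=\frac1{\lambda_l}\int_{-(1+h_{lk})}^{1+h_{lk}}\psi_{pq}(s,h_{kl})\,\psi_{pq}(h_{l'l}s,h_{k'l'})\,ds .
\end{align*}
The three bounded functions of time that appear in \cite{CPV} are
\[
\gamma_{kl,k'l'}=\gamma^{00}_{kl,k'l'},\qquad
\overline\gamma_{kl,k'l'}=\lambda_{kk'}\gamma^{10}_{kl,k'l'},\qquad
\widetilde\gamma_{kl,k'l'}=\lambda_{kk'}\lambda_{ll'}\gamma^{11}_{kl,k'l'} .
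\]
A sequence $L^n$ of random $d\times d$ matrices converges stably in law to the centered mixed normal law $MN(0,V)$ if and only if
\begin{equation}\label{stable}
\E\Big[U\exp\Big(\ii\sum_{k,l}b_{kl}L^n_{kl}\Big)\Big]\to\E\big[Ue^{-V(b)/2}\big],\qquad
V(b)=\sum_{k,l,k',l'}b_{kl}b_{k'l'}V_{kl,k'l'},
\end{equation}
for all $b\in\R^{d\times d}$ and all bounded $\f$-measurable $U$. This is L\'evy's continuity theorem under the measures $U\,d\PP$ with $U\ge0$.

\begin{theo}\label{main}
Suppose that (T) and \eqref{coef} hold and that $\E|\ep_0|^2<\infty$. Then $L^n=n^{1/4}(HY^n-[X])$ converges stably in law to $MN(0,V)$, where $V_{kl,k'l'}=\Gamma_{kl,k'l'}+\Gamma_{kl,l'k'}$ and
\begin{align}
\Gamma_{kl,k'l'}=\frac1{\psi^4}\int_0^1\Big\{&\theta\,\gamma_{kl,k'l'}(u)\Sigma^{kk'}_u\Sigma^{ll'}_u
+\theta^{-3}\,\widetilde\gamma_{kl,k'l'}(u)\Psi^{kk'}\Psi^{ll'}\nonumber\\
&+\theta^{-1}\Big(\overline\gamma_{kl,k'l'}(u)\Psi^{kk'}\Sigma^{ll'}_u+\overline\gamma_{lk,l'k'}(u)\Psi^{ll'}\Sigma^{kk'}_u\Big)\Big\}\,du.\label{Gamma}
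\end{align}
\end{theo}

\begin{rem}(Relation to the original statement) \rm
The eight terms of $V_{kl,k'l'}$ are those of \cite[Theorem 3.4]{CPV}, and the hypotheses made there imply ours. Adapted c\`agl\`ad processes are predictable and have bounded paths, so they satisfy \eqref{coef}. A positive, piecewise $C^1$ weight function (continuous, as usual in pre-averaging) is Lipschitz and has $\psi>0$. The conditions $\E|\ep_0|^8<\infty$ and $k_n=\theta\sqrt n+o(n^{1/4})$ are stronger than the ones above.
\end{rem}

\section{Proofs}\label{proofs}

Throughout, $n$ is large and is often dropped from the notation. Constants $C$ do not depend on $n$. On the event $\{\int_0^1|\sigma_s|^4ds\le R\}$, whose probability tends to one as $R\to\infty$, neither $L^n$ nor $V$ changes if $\sigma_t$ is replaced by $\sigma_t1_{\{\int_0^t|\sigma_s|^4ds\le R\}}$. We may therefore assume that
\[
\E\int_0^1|\sigma_s|^4\,ds<\infty .
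\]
Put $\Delta=k_n/n$ and $\delta=2Mk_n/\min_kn_k$. Both are of exact order $n^{-1/2}$. By (T1)--(T3), each window $J^k_i$ has length at most $\delta/2$, and an interval of length $2\delta$ contains at most $Ck_n$ observation times.

We first write the estimator as a double integral. For $\al=(k,p)$ with $p\in\{0,1\}$ define $Z^\al$ by
\[
Z^{k,0}_t=\Big(\int_0^t\sigma_s\,dW_s\Big)^k,\qquad
Z^{k,1}_t=-\frac1{k_n}\sum_{i:\,t^k_i\le t}\ep^k_{t^k_i}.
\]
These are square integrable martingales for the usual augmentation of $\f^{(0)}_t\vee\sigma(\ep_s:s\le t)$. The value at time $0$ counts as a jump, both in integrals and in brackets. The weights
\[
g^0_r=g\Big(\frac{r+1}{k_n}\Big),\qquad g^1_r=k_n\Big\{g\Big(\frac{r+1}{k_n}\Big)-g\Big(\frac r{k_n}\Big)\Big\},\qquad r\in\mathbb Z,
\]
are uniformly bounded and vanish unless $0\le r<k_n$. Let $i_k(t)=\lfloor n_kf_k(t)\rfloor$ and $w^{k,p}_i(t)=g^p_{i_k(t)-i}$, so that $w^{k,p}_i$ vanishes outside $J^k_i$. Summation by parts in the noise gives
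\begin{equation}\label{Ybar}
\overline Y^k_i=\sum_{p=0}^1\int_{[0,1]}w^{k,p}_i(t)\,dZ^{k,p}_t+\int_0^1w^{k,0}_i(t)\,a^k_t\,dt .
\end{equation}
For $\al=(k,p)$ and $\be=(l,q)$, with $i,j$ ranging as in \eqref{HY}, set
\[
K^{\al\be}(s,t)=\frac1{(\psi k_n)^2}\sum_{i,j}w^\al_i(s)\,w^\be_j(t)\,1_{\{J^k_i\cap J^l_j\ne\emptyset\}}=K^{\be\al}(t,s).
\]
For two martingales $N,N'$ define
\begin{equation}\label{I}
I^{\al\be}(N,N')=n^{1/4}\int_{(0,1]}H_t\,dN'_t,\qquad H_t=\int_{[0,t)}K^{\al\be}(s,t)\,dN_s,
\end{equation}
and abbreviate $I^{\al\be}=I^{\al\be}(Z^\al,Z^\be)$. The kernel is a finite sum of products of deterministic step functions, so $H$ is predictable. We insert \eqref{Ybar} into \eqref{HY} and apply It\^o's product formula to each product of two martingale terms. This gives
\begin{equation}\label{dec}
L^n_{kl}=S^n_{kl}+D^n_{kl}+R^n_{kl},
\end{equation}
where $R^n_{kl}$ collects the terms that contain $a$, and
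\[
S^n_{kl}=\sum_{p,q}\big(I^{\al\be}+I^{\be\al}\big),\qquad
D^n_{kl}=n^{1/4}\Big(\sum_{p,q}\int_{[0,1]}K^{\al\be}(t,t)\,d[Z^\al,Z^\be]_t-[X]_{kl}\Big).
\]

The first lemma lists what we need to know about the kernel.

\begin{lem}\label{kernel}
Let $\al=(k,p)$ and $\be=(l,q)$.
\begin{itemize}
\item[(a)] $|K^{\al\be}(s,t)|\le C\,1_{\{|s-t|\le\delta\}}$.
\item[(b)] Uniformly in $t\in[\delta,1-\delta]$, we have $K^{\al\be}(t,t)=1+O(1/k_n)$ if $p=q=0$, and $K^{\al\be}(t,t)=0$ otherwise.
\item[(c)] If $s_n,t_n\to u\in(0,1)$ and $(s_n-t_n)/\Delta\to z\in\R$, then
\[
K^{\al\be}(s_n,t_n)\to\kappa^{\al\be}(u,z):=\psi^{-2}\,\psi_{pq}\big(\lambda_l(u)z,h_{kl}(u)\big).
\]
\end{itemize}
\end{lem}
\textit{Proof:} A non-zero summand of $K^{\al\be}(s,t)$ requires that $s\in J^k_i$, that $t\in J^l_j$, and that these windows meet. There are at most $k_n^2$ such summands, which proves (a).

For $s\in[\delta,1-\delta]$, (T2) gives $2k_n\le i_k(s)\le n_k-2k_n$, so all indices $i_k(s)-r$ with $0\le r<k_n$ occur in \eqref{HY}. Hence, for $s,t\in[\delta,1-\delta]$,
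\begin{equation}\label{Kint}
K^{\al\be}(s,t)=\psi^{-2}\int_0^1\!\!\int_0^1g^p_{\lfloor k_nv\rfloor}\,g^q_{\lfloor k_ny\rfloor}\,
1\big\{J^k_{i_k(s)-\lfloor k_nv\rfloor}\cap J^l_{i_l(t)-\lfloor k_ny\rfloor}\ne\emptyset\big\}\,dv\,dy .
\end{equation}
If $s=t$, both windows contain $t$ and the integral factorizes. Since $k_n^{-1}\sum_rg^0_r=\psi+O(1/k_n)$ and $\sum_rg^1_r=0$, we get (b).

For (c), rescale time by $t\mapsto(t-t_n)/\Delta$, and evaluate $\lambda_k,\lambda_l,h_{kl}$ at $u$. By (T1), (T3) and the mean value theorem, the endpoints of the two windows in \eqref{Kint} converge to those of
\[
\Big[z-\frac v{\lambda_k},\,z+\frac{1-v}{\lambda_k}\Big)\qquad\text{and}\qquad\Big[-\frac y{\lambda_l},\,\frac{1-y}{\lambda_l}\Big).
\]
So for $(v,y)$ outside two lines the indicator converges to that of
\[
(y-1+\lambda_lz)h_{kl}<v<1+h_{kl}(\lambda_lz+y).
\]
Also $g^p_{\lfloor k_nv\rfloor}\to g^{(p)}(v)$ wherever $g$ is differentiable, hence almost everywhere. Dominated convergence yields (c). \qed

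\medskip
The second lemma concerns the dependence of \eqref{I} on the integrators. We consider two types of martingales $N$. Each comes with a deterministic measure $\mu$ on $[0,1]$ and a size $\|N\|$, assumed finite.
\begin{itemize}
\item \textit{Diffusion type:} $N_t=\int_0^t\eta_s\,dW_s$ with an $(\f^{(0)}_t)$-predictable row vector $\eta$. Here $\mu$ is Lebesgue measure and $\|N\|^4=\E\int_0^1|\eta_s|^4ds$.
\item \textit{Noise type:} $N_t=k_n^{-1}\sum_{t^k_i\le t}\eta_{t^k_i}$, where $\eta_t=\chi(\ep_t)$ is centered and $\chi$ is a real Borel function. Here $\mu$ gives mass $k_n^{-2}$ to each point of the $k$th grid and $\|N\|^2=\E\eta_0^2$.
\end{itemize}
Each $Z^\al$ is of one of these types. In both cases
\begin{equation}\label{mu}
d[N]=|\eta|^2d\mu,\qquad \E[N]_1\le C\|N\|^2,\qquad \mu([t-\delta,t+\delta])\le C\delta\quad\text{for all }t .
\end{equation}

\begin{lem}\label{cont}
If each of $N,N'$ is of diffusion or noise type, then
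\[
\E\big[I^{\al\be}(N,N')^2\big]\le C\,\|N\|^2\|N'\|^2,
\]
where $C$ does not depend on $n$, $N$ or $N'$.
\end{lem}
\textit{Proof:} By the It\^o isometry the left side equals $\sqrt n\int\E[H_t^2|\eta'_t|^2]\,\mu'(dt)$. If at least one of $N,N'$ is of noise type, then $H_t$ and $\eta'_t$ are independent. A second use of the isometry and Lemma \ref{kernel}(a) give the bound
\[
C\sqrt n\iint_{|s-t|\le\delta}\E|\eta_s|^2\;\E|\eta'_t|^2\,\mu(ds)\,\mu'(dt).
\]
The expectation that belongs to a noise type martingale is constant in time. Integrating over its variable first and using \eqref{mu}, we get at most $C\sqrt n\,\delta\,\|N\|^2\|N'\|^2$.

If both are of diffusion type, the Burkholder and Cauchy--Schwarz inequalities give $\E H_t^4\le C\delta\int_{(t-\delta)^+}^t\E|\eta_s|^4ds$. Thus $\int_0^1\E H_t^4\,dt\le C\delta^2\|N\|^4$, and Cauchy--Schwarz leads to the same bound. Finally, $\sqrt n\,\delta\le C$. \qed

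\subsection{Proof of Theorem \ref{main}}

Fix $b\in\R^{d\times d}$ and let $S=\sum_{k,l}b_{kl}S^n_{kl}$. By \eqref{stable} and \eqref{dec}, it suffices to show that $D^n$ and $R^n$ tend to $0$ in probability and that
\begin{equation}\label{goal}
\E\big[Ue^{\ii S}\big]\to\E\big[Ue^{-V(b)/2}\big]\qquad\text{for all bounded $\f$-measurable }U.
\end{equation}
Section \ref{step1} proves \eqref{goal} in a special case, Section \ref{step2} extends it to the general case, and Section \ref{step3} deals with $D^n$ and $R^n$.

\subsubsection{The central limit theorem for deterministic volatility}\label{step1}

Assume that $\sigma$ is a deterministic step function and that $\ep$ is bounded. We use the following case of \cite[Theorem 2.3]{M}:

\begin{quote}\itshape
For each $n$ let $(\xi_{nj})_j$ be a finite sequence of martingale differences. If $\E\max_j\xi_{nj}^2\to0$ and $\sum_j\xi_{nj}^2$ converges in probability to a constant $\tau>0$, then $\sum_j\xi_{nj}$ converges in law to $N(0,\tau)$.
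\end{quote}

Let $\phi$ be a deterministic $\R^{d'}$-valued step function and $W(\phi)=\int_0^1\phi^\star_t\,dW_t$. The integrands $H_t$ in \eqref{I} are centered and the brackets $[Z^\be,W]$ are deterministic, so $\E[S\,W(\phi)]=0$. Lemma \ref{var} in the Appendix shows that $\E S^2\to V(b)$. Therefore
\begin{equation}\label{tau}
\E\big(S+W(\phi)\big)^2\to\tau:=V(b)+\int_0^1|\phi_t|^2dt .
\end{equation}

Let $A_j=((j-1)\delta,j\delta]\cap[0,1]$. Write $S+W(\phi)=\sum_{j\ge1}\xi_j$, where $\xi_j$ is obtained by restricting the outer integrals in $S$, and the integral $W(\phi)$, to $t\in A_j$. The $\xi_j$ are martingale differences. By Lemma \ref{kernel}(a), $\xi_j$ depends only on the noise and the increments of $W$ in $A_{j-1}\cup A_j$. Hence $\xi_j$ and $\xi_{j'}$ are independent when $|j-j'|\ge2$.

The processes $\eta$ in \eqref{mu} are now bounded. So Burkholder's inequality gives first $\E H_t^4\le C\delta^2$ and then, with $\mu'$ the measure of $Z^\be$,
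\[
\E\Big(n^{1/4}\int_{A_j}H_t\,dZ^\be_t\Big)^4\le Cn\,\E\Big(\int_{A_j}H_t^2\,\mu'(dt)\Big)^2\le Cn\,\mu'(A_j)^2\sup_t\E H_t^4\le C\delta^2 .
\]
The Wiener integral over $A_j$ obeys the same bound. Thus $\sum_j\E\xi_j^4\le C\delta\to0$, and consequently
\[
\E\max_j\xi_j^2\to0,\qquad \operatorname{Var}\Big(\sum_j\xi_j^2\Big)\le3\sum_j\E\xi_j^4\to0 .
\]
Moreover $\sum_j\E\xi_j^2\to\tau$ by \eqref{tau}. McLeish's theorem, or \eqref{tau} alone if $\tau=0$, now yields
\[
\E\,e^{\ii W(\phi)+\ii S}\to e^{-\tau/2}=\E\big[e^{\ii W(\phi)}\big]\,e^{-V(b)/2}.
\]

Next let $F$ be a bounded Borel function of finitely many variables $\ep_{s_1},\dots,\ep_{s_r}$. At most $2r$ of the $\xi_j$ involve these variables. Deleting them changes $\sum_j\xi_j$ by $o_\PP(1)$ and makes it independent of $F$. Hence \eqref{goal} holds for $U=Fe^{\ii W(\phi)}$. Such products span a dense subspace of the complex $L^1$ space of the $\sigma$-field generated by $(W,\ep)$, so \eqref{goal} holds for every $U$ in that space. A general $U$ can be replaced by its conditional expectation given $(W,\ep)$. This proves \eqref{goal} in the present case.

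\subsubsection{The approximation of the volatility and the noise}\label{step2}

Call $\sigma$ \emph{elementary} if it is a finite linear combination, with constant matrix coefficients, of indicators of sets $E\times(s,t]$ with $E\in\f^{(0)}_s$. Suppose that $\sigma$ is elementary and $\ep$ is bounded. Then $\Omega$ splits into finitely many events $E_r$, on each of which $\sigma$ equals a deterministic step function $\sigma_{(r)}$. By the product formula, $S$ is a fixed function of the paths of the $Z^\al$ and their brackets. So on $E_r$ both $S$ and $V(b)$ agree with the quantities built from $\sigma_{(r)}$. Applying Section \ref{step1} to $\sigma_{(r)}$ and $U1_{E_r}$, and summing over $r$, gives \eqref{goal}.

Now let $\sigma$ and $\ep$ be general. Elementary processes are dense among the predictable processes in $L^4(\PP\otimes dt)$. Choose elementary $\sigma^{(m)}\to\sigma$ in this space, and put
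\[
\ep^{(m)}_t=\ep_t1_{\{|\ep_t|\le m\}}-\E\big[\ep_t1_{\{|\ep_t|\le m\}}\big].
\]
A superscript $(m)$ marks the quantities built from $(\sigma^{(m)},\ep^{(m)})$. Each difference $Z^\al-Z^{\al,(m)}$ is of diffusion or noise type. Its size does not depend on $n$ and tends to $0$ as $m\to\infty$. Since \eqref{I} is bilinear, Lemma \ref{cont} gives
\[
\lim_{m\to\infty}\ \sup_n\ \E\big(S-S^{(m)}\big)^2=0 .
\]
By \eqref{Gamma} we also have $V^{(m)}(b)\to V(b)$ in $L^1$, and in particular $V(b)\ge0$. As \eqref{goal} holds for each $m$, we obtain for $|U|\le1$
\[
\limsup_{n\to\infty}\big|\E[Ue^{\ii S}]-\E[Ue^{-V(b)/2}]\big|\le\sup_n\E|S-S^{(m)}|+\E|V(b)-V^{(m)}(b)| .
\]
Letting $m\to\infty$ proves \eqref{goal}.

\subsubsection{Negligibility of the diagonal and the drift}\label{step3}

Let $B=[0,1]\setminus[\delta,1-\delta]$. The terms of $D^n_{kl}$ with $p\ne q$ vanish because their brackets do. Lemma \ref{kernel}(a),(b) therefore gives
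\[
|D^n_{kl}|\le Cn^{1/4}\Big(\frac1{k_n}\int_0^1|\Sigma_t|\,dt+\int_B|\Sigma_t|\,dt+\frac1{k_n^2}\sum_{t^k_i\in B}|\ep_{t^k_i}|^2\Big).
\]
The first and third terms in the parentheses have mean $O(1/k_n)$. The second is at most $(2\delta\int_B|\Sigma_t|^2dt)^{1/2}$, which is $o(n^{-1/4})$ almost surely. Hence $D^n\to0$ in probability.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,1]$. The term of $R^n_{kl}$ that is quadratic in $a$ is bounded by
\[
Cn^{1/4}\iint_{|s-t|\le\delta}|a_s||a_t|\,ds\,dt\le Cn^{1/4}\delta\,\|a\|_2^2\to0 .
\]
Up to exchanging $k$ and $l$, each remaining term has the form $\langle G,a^l\rangle$, where
\[
G(t)=n^{1/4}\int_{[0,1]}K^{\al\be}(s,t)\,dZ^\al_s,\qquad \al=(k,p),\quad\be=(l,0).
\]
For every fixed interval $A$, the isometry and Lemma \ref{kernel}(a) give
\[
\E\|G\|_2^2\le C\sqrt n\,\delta\le C,\qquad \E\langle G,1_A\rangle^2\le C\sqrt n\,\delta^2\to0 .
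\]
Let $\Pi_ma^l$ be obtained by averaging $a^l$ over the dyadic intervals of length $2^{-m}$. Then
\[
|\langle G,a^l\rangle|\le|\langle G,\Pi_ma^l\rangle|+\|G\|_2\,\|a^l-\Pi_ma^l\|_2 .
\]
For fixed $m$, $\langle G,\Pi_ma^l\rangle$ is a finite combination of variables $\langle G,1_A\rangle$ whose random coefficients do not depend on $n$, so it tends to $0$ in probability. In the last term, $\|G\|_2$ is bounded in probability, while the other factor does not depend on $n$ and tends to $0$ almost surely as $m\to\infty$. Thus $R^n\to0$ in probability, and Theorem \ref{main} follows. \qed

\section{Appendix}\label{append}

It remains to compute the variance used in \eqref{tau}. The calculation rests only on the isometry and Lemma \ref{kernel}.

\begin{lem}\label{var}
If $\sigma$ is a deterministic step function, then $\E[S^n_{kl}S^n_{k'l'}]\to V_{kl,k'l'}$.
\end{lem}
\textit{Proof:} Let $\al=(k,p)$ and $\al'=(k',p')$. The predictable bracket of $Z^\al$ and $Z^{\al'}$ defines a deterministic signed measure $\rho^{\al\al'}$. It is zero if $p\ne p'$, and it equals $\Sigma^{kk'}_u\,du$ if $p=p'=0$. If $p=p'=1$, it has mass $k_n^{-2}\Psi^{kk'}$ at each point shared by the $k$th and $k'$th grids. In these three cases put, respectively,
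\[
c^{\al\al'}=0,\qquad c^{\al\al'}=\Sigma^{kk'},\qquad c^{\al\al'}=\theta^{-2}\Psi^{kk'}\lambda_{kk'} .
\]
Two applications of the isometry give
\begin{equation}\label{iso}
\E\big[I^{\al\be}I^{\al'\be'}\big]=\sqrt n\iint\Phi(s,t)\,\rho^{\al\al'}(ds)\,\rho^{\be\be'}(dt),\qquad
\Phi=K^{\al\be}K^{\al'\be'}1_{\{s<t\}} .
\end{equation}
Each of the two measures has variation at most $C\delta$ on intervals of length $2\delta$. By Lemma \ref{kernel}(a), discarding a part of total variation $o(1)$ from either of them changes \eqref{iso} by $o(1)$.

Up to such a part, $\rho^{\al\al'}$ is the image of a measure $c_n(u)\,du$ on $[0,1]$ under a map $\pi_n$, where
\[
c_n\to c^{\al\al'}\ \text{uniformly},\qquad |\pi_n(u)-u|\le C/n=o(\Delta).
\]
This needs an argument only for $p=p'=1$. If $m_{kk'}=0$, the whole measure has variation $o(1)$, and we take $c_n=0$ and $\pi_n(u)=u$. If $m_{kk'}>0$, we discard the atom at $0$, let $\pi_n(u)$ be the first shared point $\ge u$, and take $c_n=k_n^{-2}n_{kk'}\Psi^{kk'}f'_{kk'}$; the claim then follows from (T4).

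Let $c_n',\pi_n'$ be the corresponding objects for $\rho^{\be\be'}$. After a change of variables, \eqref{iso} becomes
\[
\sqrt n\,\Delta\int_0^1\!\!\int_\R\Phi\big(\pi_n(u+\Delta z),\pi_n'(u)\big)\,c_n(u+\Delta z)\,c_n'(u)\,dz\,du+o(1),
\]
where the integrand is read as zero if $u+\Delta z\notin[0,1]$. The integrand is bounded and vanishes for $|z|>C$. Moreover $\sqrt n\,\Delta\to\theta$, and $c^{\al\al'}$ has finitely many discontinuities. Lemma \ref{kernel}(c) and dominated convergence give
\begin{equation}\label{half}
\E\big[I^{\al\be}I^{\al'\be'}\big]\to\theta\int_0^1c^{\al\al'}(u)\,c^{\be\be'}(u)\int_{-\infty}^0\kappa^{\al\be}(u,z)\,\kappa^{\al'\be'}(u,z)\,dz\,du .
\end{equation}
The symmetry of $K$ implies $\kappa^{\be\al}(u,z)=\kappa^{\al\be}(u,-z)$. So adding $\E[I^{\be\al}I^{\be'\al'}]$ to the left side of \eqref{half} extends the inner integral to $\R$.

Only indices of the form $\al=(k,p)$, $\al'=(k',p)$, $\be=(l,q)$, $\be'=(l',q)$ contribute. For these, we substitute $s=\lambda_l(u)z$ and note that $\psi_{pq}(s,x)=0$ for $|s|>1+1/x$. This gives
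\[
\int_\R\kappa^{\al\be}(u,z)\,\kappa^{\al'\be'}(u,z)\,dz=\psi^{-4}\gamma^{pq}_{kl,k'l'}(u).
\]
In particular $\gamma^{01}_{kl,k'l'}=\gamma^{10}_{lk,l'k'}$, by the symmetry of $\kappa$. The four choices of $(p,q)$ thus produce the four terms of \eqref{Gamma}:
\[
\sum_{p,q}\E\big[I^{\al\be}I^{\al'\be'}+I^{\be\al}I^{\be'\al'}\big]\to\Gamma_{kl,k'l'} .
\]
The other products in $S^n_{kl}S^n_{k'l'}$ arise by exchanging $k'$ and $l'$, and they contribute $\Gamma_{kl,l'k'}$. \qed

\begin{thebibliography}{99}

\bibitem{AE} Aldous, D.J. and Eagleson, G.K. (1978). On mixing and stability of limit theorems. \textit{Annals of Probability} 6, 325--331.

\bibitem{CKP} Christensen, K., Kinnebrock, S. and Podolskij, M. (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. \textit{Journal of Econometrics} 159, 116--133. arXiv:2602.19645.

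\bibitem{CPV} Christensen, K., Podolskij, M. and Vetter, M. (2013). On covariation estimation for multivariate continuous It\^o semimartingales with noise in non-synchronous observation schemes. \textit{Journal of Multivariate Analysis} 120, 59--84. arXiv:2602.19658.

\bibitem{CNP} Corcuera, J.M., Nualart, D. and Podolskij, M. (2014). Asymptotics of weighted random sums. arXiv:1402.1414.

\bibitem{HY} Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. \textit{Bernoulli} 11, 359--379.

\bibitem{HY2} Hayashi, T. and Yoshida, N. (2011). Nonsynchronous covariation process and limit theorems. \textit{Stochastic Processes and their Applications} 121, 2416--2454.

\bibitem{JLMPV} Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \textit{Stochastic Processes and their Applications} 119, 2249--2276.

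\bibitem{JP} Jacod, J. and Protter, P. (1998). Asymptotic error distributions for the Euler method for stochastic differential equations. \textit{Annals of Probability} 26, 267--307.

\bibitem{JS} Jacod, J. and Shiryaev, A.N. (2003). \textit{Limit Theorems for Stochastic Processes}, 2nd edition. Springer, Berlin.

\bibitem{K1} Koike, Y. (2014). Limit theorems for the pre-averaged Hayashi--Yoshida estimator with random sampling. \textit{Stochastic Processes and their Applications} 124, 2699--2753. Numbering as in arXiv:1302.4887.

\bibitem{K2} Koike, Y. (2013). Central limit theorems for pre-averaging covariance estimators under endogenous sampling times. arXiv:1305.1229.

\bibitem{M} McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \textit{Annals of Probability} 2, 620--628.

\bibitem{PT} Peccati, G. and Tudor, C.A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. \textit{S\'eminaire de Probabilit\'es XXXVIII}, 247--262. Springer, Berlin.

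\bibitem{PV} Podolskij, M. and Vetter, M. (2009). Estimation of volatility functionals in the simultaneous presence of microstructure noise and jumps. \textit{Bernoulli} 15, 634--658.

\end{thebibliography}

\end{document}
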